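# The Price of Reading Each Edge Once: Near-Tight Bounds for Triangle Counting under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Many triangle counting algorithms under edge LDP (Local Differential Privacy) read only the lower triangular part of the adjacency matrix. Each edge then has a single reader, which saves a factor of two in the privacy budget. We show that this convention has a polynomial cost in accuracy, and we determine that cost up to logarithmic factors.

Consider graphs with $n$ users and a public degree bound $d\ge C\log n$. Let the privacy budget be $\varepsilon\in[d^{-1/2},1]$, let each user upload $U\ge C\log^2 n$ bits, and put $\Lambda=\min\{U,\varepsilon^2d\}$. With public coins, the optimal worst-case expected $l_2$ loss of lower triangular protocols is
$$\tilde\Theta\big(\min\{nd^4/\Lambda^{3/2},\ n^2d^3/\Lambda^2\}\big).$$
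The lower bound allows any number of rounds, unlimited download, and any fixed assignment of pairs to endpoints. The upper bound takes two rounds and polynomial time. For constant $\varepsilon$, unlimited upload and $d\le n^{2/3}$, the optimum is $\tilde\Theta(nd^{5/2})$, whereas the previous bounds were $O(nd^3)$ and $\Omega(nd^2)$. Finally, if a public coin chooses the reader of each pair, a two-round algorithm with exponential running time achieves loss $\tilde O(nd^4/\Lambda^2)$.

## 1 Introduction

Triangle counts measure how strongly the users of a social network cluster. Under edge LDP, a server estimates the count from messages that users randomize themselves. A friendship appears in the neighbor lists of two users, so a budget of $\varepsilon$ per list generally protects it only at level $2\varepsilon$.

Imola, Murakami, and Chaudhuri [12, 13] avoid this doubling by letting each user read only her edges to users with smaller IDs. All algorithms in [13] follow this *lower triangular* rule. On graphs of maximum degree $d$, their loss bounds contain the number of 4-cycles, which can be of order $nd^3$. The 4-cycle trick of [13] is designed to suppress this term in favor of a 2-star term of order $nd^2$. Edge sampling then trades accuracy for communication.

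Chen and Peng [7] recently showed that $nd^2$ is the optimal squared error for constant $\varepsilon$, up to logarithmic factors. However, their algorithm reads every edge at both endpoints. This leaves two questions about the design of [13]. Can a better 4-cycle trick reach $nd^2$? And how much accuracy must be lost when communication is reduced?

**Our Contributions.** We answer the first question negatively and settle the second for the upload cost. For $x\ge1$, define
$$\Phi(x)=\min\left\{\frac{nd^4}{x^{3/2}},\ \frac{n^2d^3}{x^2}\right\}.$$
In the parameter range given in the abstract, we prove the following.

- If a fixed rule assigns each pair of users to one reader, the worst-case expected $l_2$ loss is $\Omega(\Phi(\Lambda))$ (Theorem 1). This holds for any number of rounds and any download strategy. It also holds under $(\varepsilon,\delta)$-privacy with $\delta\le1/d$, the relaxation adopted in the addendum of [13].
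- A two-round, polynomial-time, lower triangular algorithm has loss $\tilde O(\Phi(\Lambda))$ under pure privacy (Theorem 2). Thus the bound is tight in $n$, $d$, $\varepsilon$ and $U$ simultaneously, up to logarithmic factors.
- If public coins choose the readers, a two-round, exponential-time algorithm has loss $\tilde O(nd^4/\Lambda^2)$ (Theorem 3). It still reads each edge once.

Fixing the readers in advance therefore multiplies the optimal loss by $\tilde\Omega(\min\{\sqrt\Lambda,n/d\})$. This factor can be as large as $\tilde\Omega(n^{1/3})$. Table 1 compares the bounds.

| Result | Readers of an edge | Rounds | Squared error |
|---|---|---|---|
| [12, 13] | larger ID | 2 | $O(nd^3)$ |
| [7], first algorithm | one fixed endpoint | 2 | $O(n^3)$ |
| [7], second algorithm | both endpoints | 3 | $\tilde O(nd^2)$ with probability $2/3$ |
| [7], lower bound | unrestricted | any | $\Omega(nd^2)$ |
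| **Theorem 1** | one fixed endpoint | any | $\Omega(\min\{nd^{5/2},n^2d\})$ |
| **Theorem 2** | larger ID | 2 | $\tilde O(\min\{nd^{5/2},n^2d\})$ |
| **Theorem 3** | one random endpoint | 2 | $\tilde O(nd^2)$, exponential time |

*Table 1: Bounds for constant $\varepsilon$ and unlimited upload.*

**Technical Novelty.** The $nd^2$ bound reflects the noise in a sum of $n$ private reports. Our hard instance has a different source of error. It encodes inner products of histograms, and the only users who could read a histogram entry directly are prevented from doing so by the assignment rule. We show that each histogram remains uncertain in most directions after any interaction.

For the upper bound, the obstacle is that a user cannot see her neighbors with larger IDs. We show that the overlaps between *rows* of the lower triangular matrix, which users can sketch, suffice to predict the overlaps between its *columns*, which determine the 4-cycle term.

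## 2 Related Work

**Triangle Counting under LDP.** Two-round algorithms were introduced in [12]. Their communication was reduced by sampling [13], hashing [10], and downloading one column of a squared noisy matrix [9]. Eden *et al.* [8] proved additive error bounds of $\Omega(n^2)$ for one round and $\Omega(n^{3/2}/\varepsilon)$ with interaction.

The closest work is that of Chen and Peng [7]. They fit a public prediction of the graph to private sketches and then estimate a correction, and both of our algorithms follow this general plan. Their prediction multiplies a sketch by the full adjacency matrix twice, which needs both endpoints. Theorem 1 shows that a fixed single reader cannot match their rate in expected loss.

**Lower Bound Techniques.** McGregor *et al.* [15] proved that inner products are hard for two-party differential privacy, using the independence of the inputs given the transcript. Fisher information bounds under communication and privacy constraints, combined with the van Trees inequality, appear in [3, 4]; see also [1]. We combine these ideas in a setting where each user holds many bits and only single bits are protected.

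**Algorithmic Tools.** We use CountSketch [6], entrywise matrix sparsification [2], and minimum distance estimation in the style of Yatracos [18]. Section 6 compresses randomized response with the method of Liu *et al.* [14]. Compression of this kind was applied to neighbor lists in [11].

## 3 Preliminaries

### 3.1 Notations

Let $G$ be a graph on the users $[n]$, where $n\ge2$. Its adjacency matrix is $A=(a_{ij})$, and its triangle count is $f_\triangle(G)$. For $1\le d<n$, let $\mathcal G_d$ be the set of graphs of maximum degree at most $d$.

For matrices, $\langle\cdot,\cdot\rangle$ is the entrywise inner product. We write $\|\cdot\|_F$, $\|\cdot\|_{op}$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ for the Frobenius, operator, entrywise $\ell_1$ and entrywise maximum norms. The letters $c$ and $C$ denote positive absolute constants, and a tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log n$.

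### 3.2 Local Differential Privacy on Graphs

A protocol has finitely many steps. In each step the server selects a user and sends her a message, and she uploads a reply. Users have private coins and memory. The server's coins $\omega$ are public and independent of the graph. The *transcript* $T$ consists of $\omega$ and all uploads. The server's actions and its output $\hat f_\triangle$ are functions of the transcript so far.

**Definition 1 (Ownership).** An *ownership rule* is a 0/1 matrix $o$ with $o_{ii}=0$ and $o_{ij}+o_{ji}=1$ for $i\ne j$. A protocol follows $o$ if each user $i$ accesses the graph only through the bits $a_{ij}$ with $o_{ij}=1$. It has *fixed ownership* if $o$ depends on neither the coins nor the graph. It is *lower triangular* if $o_{ij}=1$ exactly when $j<i$.

**Definition 2 (Relationship DP [12, 13]).** A protocol provides $(\varepsilon,\delta)$-*relationship DP* if, for all graphs $G,G'$ differing in one edge and all events $S$,
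$$\Pr_G[T\in S]\le e^\varepsilon\Pr_{G'}[T\in S]+\delta.$$

A protocol provides $\varepsilon$-*edge LDP* if each user's replies satisfy this inequality with $\delta=0$ when one bit of her list changes, whatever messages she receives. If such a protocol follows an ownership rule, fixed or drawn from $\omega$, then an edge affects only one user's input. Hence it also provides $(\varepsilon,0)$-relationship DP.

### 3.3 Utility and Communication-Efficiency

The *loss* on $G$ is the expected $l_2$ loss $\mathbb E[(\hat f_\triangle-f_\triangle(G))^2]$. We require privacy on all graphs and measure the loss on $\mathcal G_d$, with $d$ public.

As in [13], $\mathrm{Cost}_{UL}$ and $\mathrm{Cost}_{DL}$ are the expected numbers of bits that a user uploads and downloads. We maximize them over users and graphs. Replies are encoded with prefix-free codes, and public coins are not charged. When upload is unlimited, replies may also be real numbers.

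## 4 Lower Bound for Fixed Ownership

### 4.1 Overview

Take two groups of $\Theta(d)$ users and join every user of one group to every user of the other. Give each of these users $O(d)$ further neighbors among $m$ other vertices, which we call *items*. Use only pairs that the items do not own. Each group then defines a histogram, which counts its edges to each item. The number of triangles is the inner product of the two histograms.

The privacy and upload constraints leave a typical histogram entry uncertain by about $d/\sqrt\Lambda$. The entries have size about $d^2/m$, so there is room for this much uncertainty up to $m\approx\min\{d\sqrt\Lambda,n\}$. The inner product then has conditional variance of order at least $m(d^2/\Lambda)^2$. We can pack $\Theta(n/d)$ independent copies into one graph, which gives $\Phi(\Lambda)$.

### 4.2 Theoretical Analysis

**Theorem 1.** *There are constants $c,C>0$ such that the following holds. Let $C\log n\le d<n$, $d^{-1/2}\le\varepsilon\le1$, $0\le\delta\le1/d$, and $1\le U\le\infty$. Put $\Lambda=\min\{U,\varepsilon^2d\}$. Every protocol with fixed ownership, $(\varepsilon,\delta)$-relationship DP and $\mathrm{Cost}_{UL}\le U$ has loss at least $c\,\Phi(\Lambda)$ on some graph in $\mathcal G_d$.*

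The proof is in Appendix A. The theorem covers every way of selecting edges to download and every clipping method, as long as the resulting protocol is private and keeps a fixed ownership rule.

## 5 A Matching Lower Triangular Algorithm

### 5.1 Overview

Let $L$ be the lower triangular part of $A$, and put $W=L^\top L$. Then
$$f_\triangle(G)=\sum_{j<k}L_{kj}W_{kj}.$$
The basic two-round algorithm of [12] replaces $L_{kj}$ by a noisy value. The noise is thus weighted by $W$, which produces the 4-cycle term. Given a public prediction $\tilde W$, the owners can cancel part of this noise, leaving the weights $W-\tilde W$.

We construct $\tilde W$ in three steps. First, we estimate the large entries of $B=LL^\top$ from sketches of the rows. Second, we fit a matrix $X$ that agrees with $L$ after multiplication by this estimate, which forces $L^\top X\approx W$. Third, we estimate $L^\top X$ and threshold it.

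### 5.2 Algorithm

The algorithm has an integer parameter $b\in[d]$. Put $\sigma=\sqrt{d/b}$, $K=\lceil C\log n\rceil$, and $\tau=C'\sigma\sqrt d\log^2n$, for sufficiently large constants $C$ and $C'$.

**Sketches.** Let $h:[n]\to[b]$ and $g:[n]\to\{\pm1\}$ be independent, uniformly random public functions. An $\eta$-*sketch* of $x\in\{0,1\}^n$ is the vector
$$y_t=\sum_{j:\,h(j)=t}g(j)x_j+\zeta_t\qquad(t\in[b]),$$
where the $\zeta_t$ are independent private integers with $\Pr[\zeta_t=z]\propto e^{-\eta|z|}$. Its *decoding* is $\hat x_j=g(j)y_{h(j)}$. A sketch is *common* if all users use the same $(h,g)$, and *personal* if each user has an independent pair.

**Algorithm 1.**

*First round.*

1. User $i$ keeps her first $d$ neighbors with smaller IDs. Let $x_i$ be their indicator vector. She uploads $K$ common $\frac1{8K\sigma}$-sketches and three personal $\frac1{12\sigma}$-sketches of $x_i$, all with fresh randomness.
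2. The server broadcasts the uploads. Decoding the personal sketches row by row gives matrices $\hat L^{(1)},\hat L^{(2)},\hat L^{(3)}$.

*Prediction (the same deterministic computation for every party).*

3. For $i\ne i'$, let $\hat B_{ii'}$ be the median of the $K$ inner products of the common sketches of $i$ and $i'$. Set $\tilde B_{ii'}=\max\{\hat B_{ii'}-\tau,0\}$ and $\tilde B_{ii}=0$.
4. Among matrices in $[0,1]^{n\times n}$ with all row and column sums at most $d$, find $X$ that minimizes, to within an additive $1$,
$$F(X)=\max\left\{\tfrac1d\|\tilde B(\hat L^{(1)}-X)\|_{\max},\ \sqrt{d/n}\,\|\hat L^{(1)}-X\|_{op}\right\}.$$
5. Obtain $\tilde W$ by subtracting $\tau$ from each entry of $(\hat L^{(2)})^\top X$ and clipping to $[0,d]$.

*Second round.*

6. Let $M=\|\hat L^{(3)}\|_{\max}$. User $i$ computes
$$w_i=\sum_{j<k<i}x_{ij}x_{ik}\hat L^{(3)}_{kj}+\sum_{j<i}x_{ij}\tilde W_{ij}.$$
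She adds $\mathrm{Lap}(8\sigma d(M+1))$, rounds randomly and without bias to an adjacent integer, and uploads the result $\hat w_i$.
7. The server outputs $\hat f_\triangle=\sum_i\hat w_i-\sum_{j<k}\hat L^{(3)}_{kj}\tilde W_{kj}$.

### 5.3 Theoretical Analysis

**Theorem 2.** *For $1\le b\le d<n$, Algorithm 1 is lower triangular, provides $\sqrt{b/d}$-edge LDP, and runs in expected polynomial time. It has $\mathrm{Cost}_{UL}=O(b\log^2n)$ and $\mathrm{Cost}_{DL}=O(nb\log^2n)$. On every graph in $\mathcal G_d$, it is unbiased and has loss $O(\Phi(b)\log^4n)$.*

The proof is in Appendix B. Taking $b=\max\{1,\lfloor\Lambda/(C\log^2n)\rfloor\}$ gives the following.

**Corollary 1.** *In the setting of Theorem 1, suppose also that $U\ge C\log^2n$. Then the optimal worst-case loss on $\mathcal G_d$ is between $c\,\Phi(\Lambda)$ and $O(\Phi(\Lambda)\log^8n)$, both for lower triangular protocols and for the class of all protocols with fixed ownership.*

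**Comparison.** For constant $\varepsilon$, the full-download algorithm of [13] with sampling parameter $\mu=b/n$ has the same upload and download bounds as Algorithm 1, up to logarithmic factors. Its 4-cycle term is $O(n^2d^3/b)$. The quantity $\Phi(b)$ is smaller by the factor $\max\{n\sqrt b/d,\ b\}$. The other two algorithms of [13] can download less, and we do not claim that our download cost is optimal.

## 6 Random Ownership

### 6.1 Overview

The hard graph of Theorem 1 is built from the ownership rule. We now draw the owner of each pair by an independent fair public coin. Each user then sees a random half of her edges.

Rescaling the counts from these halves would cause a large sampling error. We therefore first find a public graph $\tilde A$ close to $A$, so that only the residual $\Delta=A-\tilde A$ is sampled. With $Y=(2\tilde A+A)/3=\tilde A+\Delta/3$, expanding $\operatorname{tr}(A^3)/6$ gives
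$$f_\triangle(G)=\tfrac16\operatorname{tr}(\tilde A^3)+\sum_{i<j}\Delta_{ij}(\tilde A^2)_{ij}+\sum_i\sum_{j<k}\Delta_{ij}\Delta_{ik}Y_{jk}.\tag{1}$$

### 6.2 Algorithm

Again let $b\in[d]$ and $\sigma=\sqrt{d/b}$.

**Algorithm 2.**

1. Draw $o$. User $i$ keeps the first $d$ edges that she owns, with indicator vector $x_i$. She applies randomized response with budget $\frac1{32\sigma}$ to each owned coordinate of $x_i$, in two independent copies. She uploads both copies in compressed form (Appendix C.1).
2. The server broadcasts the uploads. Debiasing gives symmetric matrices $\hat A$ and $\hat A'$ with zero diagonal. Every party computes $\tilde A\in\mathcal G_d$ from $\hat A$ by the exhaustive search of Lemma 7, and sets $\hat Y=(2\tilde A+\hat A')/3$.
3. User $i$ sets $D_{ij}=o_{ij}(x_{ij}-\tilde A_{ij})$ and computes
$$w_i=\sum_jD_{ij}(\tilde A^2)_{ij}+4\sum_{j<k}D_{ij}D_{ik}\hat Y_{jk}.$$
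She adds $\mathrm{Lap}(C\sigma^2d)$, rounds as before, and uploads the result $\hat w_i$.
4. The server outputs $\hat f_\triangle=\frac16\operatorname{tr}(\tilde A^3)+\sum_i\hat w_i$.

### 6.3 Theoretical Analysis

**Theorem 3.** *For $1\le b\le d<n$, Algorithm 2 has two rounds, reads each edge at one endpoint, and provides $\sqrt{b/d}$-edge LDP. It has $\mathrm{Cost}_{UL}=O(b+\log n)$ and $\mathrm{Cost}_{DL}=O(nb)$. On every graph in $\mathcal G_d$, it is unbiased and has loss $O(nd^4\log^3n/b^2)$.*

The proof is in Appendix C. For constant $\varepsilon$ and $b=\lfloor\varepsilon^2d\rfloor$, the loss is $\tilde O(nd^2)$. This matches the lower bound of [7] for unrestricted protocols. The gap in Theorem 1 therefore comes from fixing the reader in advance, and a single random reader avoids it.

## 7 Conclusions

We determined, up to logarithmic factors, the best worst-case accuracy of lower triangular triangle counting in terms of the degree, the privacy budget and the upload cost. For constant $\varepsilon$ and $C\log n\le d\le n^{2/3}$, the $nd^3$ term of [13] can be reduced to $\tilde\Theta(nd^{5/2})$ and no further. Random ownership reaches $\tilde O(nd^2)$ without doubling the privacy budget.

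Our results are asymptotic, and we have not evaluated the algorithms experimentally. We leave open a polynomial-time version of Theorem 3 and the smallest download cost at which Corollary 1 can be attained.

## A Proof of Theorem 1

We use the standard *rectangle property*. If the users are split into sets with mutually independent inputs, then these inputs remain mutually independent given $T$. This follows by induction, because each reply depends only on the earlier transcript and on the input and private coins of one set.

### A.1 The Hard Distribution

Let $\kappa>0$ be a small absolute constant, fixed in Lemma 3. The constant $C$ of the theorem is large in terms of $\kappa$, so $d$ and $n$ are large. Set
$$s=\lfloor\kappa d\rfloor,\qquad N=\lfloor n/8\rfloor,\qquad R=\lfloor n/(64s)\rfloor,$$
$$\lambda=\max\{\kappa^{-2},\min\{\Lambda,s\}\},\qquad\gamma=\lambda^{-1/2},\qquad p=\max\{\gamma,s/N\},\qquad m=\lfloor s/p\rfloor.$$
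Since $\Lambda\ge1$, $s\ge\kappa^{-2}$ and $N\ge n/9$, we have
$$\min\{U,\varepsilon^2s\}\le\lambda\le\min\{s,\kappa^{-2}\Lambda\},\qquad\gamma\le p\le9\kappa,\qquad\frac s{2p}\le m\le N,\qquad R\ge\frac n{128s}.\tag{2}$$

**Items and groups.** Call $i$ an *owner for* $j$ if $o_{ij}=1$. Among any $k$ vertices, some vertex has at least $(k-1)/2$ owners. Hence fewer than $n/2+1$ vertices have fewer than $n/4$ owners. We can therefore choose a set $J$ of $N$ items, each with at least $n/4$ owners. At least $n/8$ of these owners lie outside $J$.

Choose $2R$ disjoint groups $H_1,H'_1,\dots,H_R,H'_R$ of size $16s$ uniformly from $[n]\setminus J$. For a given group and item, the number of owners in the group is hypergeometric with mean at least $2s$. It is below $s$ with probability at most $e^{-s/4}<n^{-2}$. By a union bound, we can fix the groups so that every group $H$ contains a set $O(H,j)$ of exactly $s$ owners for every $j\in J$.

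Order $J$ cyclically, and let $J_1,\dots,J_R$ be successive intervals of length $m$. Each item lies in at most $Rm/N+1$ of them.

**Edges.** For each $t\in[R]$, join $H_t$ completely to $H'_t$. For $H\in\{H_t,H'_t\}$ and $j\in J_t$, independently draw $\theta_{H,j}$ from the density
$$\rho(x)=\frac2\gamma\sin^2\frac{\pi(x-p)}\gamma,\qquad x\in[p,p+\gamma].$$
This density vanishes at both endpoints, and $\int(\rho')^2/\rho=4\pi^2\lambda$. Note that $p\le\theta_{H,j}\le2p\le1/2$.

Let $\theta$ denote the collection of all these parameters. Given $\theta$, draw $a_{ij}\sim\mathrm{Bernoulli}(\theta_{H,j})$ independently for $i\in O(H,j)$. We call these the *random bits*. There are no other edges.

Define $u_H\in\mathbb R^m$ by $u_{H,j}=\sum_{i\in O(H,j)}a_{ij}$. Every triangle has one vertex in each of $H_t$, $H'_t$ and $J_t$ for some $t$, so
$$f_\triangle(G)=\sum_{t=1}^R\langle u_{H_t},u_{H'_t}\rangle.\tag{3}$$

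**Degrees.** Given $\theta$, a group member has expected degree at most $16s+2pm\le18s$. An item has expected degree at most $(Rm/N+1)\cdot4sp\le2s$. Both bounds are at most $d/6$, so the Chernoff bound gives
$$\Pr[G\notin\mathcal G_d]\le n2^{-d}\le n^{-7}.\tag{4}$$

### A.2 Information in the Transcript

For a random bit $a_{ij}$ with $i\in O(H,j)$, define
$$z_{ij}=\frac{\Pr[a_{ij}=1\mid T,\theta]-\theta_{H,j}}{\theta_{H,j}(1-\theta_{H,j})},\qquad I_{ij}=I(a_{ij};T\mid\theta),$$
where information is measured in nats.

**Lemma 1.** $\mathbb E z_{ij}^2\le\min\{16\varepsilon^2,\ 40I_{ij}/p\}+4\delta/p$.

*Proof.* Condition on $\theta$. Write $x=\theta_{H,j}$, $y=\Pr[a_{ij}=1\mid T,\theta]$ and $z=z_{ij}$. The laws of $T$ given $a_{ij}=1$ and $a_{ij}=0$ have densities $\ell_1=y/x$ and $\ell_0=(1-y)/(1-x)$ with respect to the law of $T$. We have $z=\ell_1-\ell_0$, $\min\{\ell_0,\ell_1\}\le1$, and $|z|\le1/x$.

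The other bits are independent of $a_{ij}$, so these two laws satisfy the $(\varepsilon,\delta)$ inequality in both directions. Therefore
$$r=(\ell_1-e^\varepsilon\ell_0)_++(\ell_0-e^\varepsilon\ell_1)_+$$
has mean at most $2\delta$. Moreover, $|z|\le e^\varepsilon-1+r\le2\varepsilon+r$.

If $|z|>4\varepsilon$, then $|z|\le2r$ and $z^2\le2r/x$. This case contributes at most $4\delta/p$.

If $|z|\le4\varepsilon$, then $z^2\le16\varepsilon^2$ and $y\le5x$. The Bernoulli divergence $\mathrm{KL}(v\,\|\,x)$ has second derivative at least $1/v$ in $v$, so
$$\mathrm{KL}(y\,\|\,x)\ge\frac{(y-x)^2}{2\max\{x,y\}}\ge\frac{xz^2}{40}\ge\frac{pz^2}{40}.$$
The divergence is nonnegative, and its mean over $(T,\theta)$ is $I_{ij}$. The claim follows. ∎

Define the score vector $\psi_H\in\mathbb R^m$ by
$$\psi_{H,j}=\frac{\rho'(\theta_{H,j})}{\rho(\theta_{H,j})}+\sum_{i\in O(H,j)}z_{ij}.$$

**Lemma 2.** *Almost surely, $\mathbb E[\psi_H\mid T]=0$ and $\mathbb E[\theta_H\psi_H^\top\mid T]=-\mathrm{Id}$. Moreover, with $C_0=5200$,*
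$$\frac1{2R}\sum_H\mathbb E\|\psi_H\|^2\le C_0m\lambda.$$

*Proof.* Let $k(T,a)$ be the density of $T$ when the random bits equal $a$, with respect to the sum of these finitely many laws. The posterior density of $\theta$ is proportional to
$$\prod_{H,j}\rho(\theta_{H,j})\cdot\sum_a\Pr[a\mid\theta]\,k(T,a).$$
This function is smooth on the parameter box and vanishes on its boundary. Its logarithmic derivative in $\theta_{H,j}$ is $\psi_{H,j}$. Integration by parts gives the two identities.

Each random bit is read by only one user, so the users' inputs are independent given $\theta$. By the rectangle property, $a_{ij}$ and $a_{i'j}$ are independent given $(T,\theta)$ for distinct $i,i'\in O(H,j)$. Hence $\mathbb E[z_{ij}z_{i'j}\mid\theta]$ is a multiple of $\operatorname{Cov}(a_{ij},a_{i'j}\mid\theta)=0$. Also $\mathbb E[z_{ij}\mid\theta]=0$. It follows that
$$\mathbb E\|\psi_H\|^2=4\pi^2m\lambda+\sum_j\sum_{i\in O(H,j)}\mathbb Ez_{ij}^2.$$

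The random bits are independent given $\theta$, and they are independent of $\omega$. Thus $\sum I_{ij}\le I(A;T\mid\theta)\le nU$, because the entropy of the uploads given $\omega$ is at most their expected total length. By Lemma 1 and (2), the average of the double sum over the groups is at most
$$\min\left\{16\varepsilon^2sm,\ \frac{40nU}{2Rp}\right\}+\frac{4\delta sm}p\le5120\,m\min\{\varepsilon^2s,U\}+4m\sqrt\lambda\le5124\,m\lambda.$$
Adding $4\pi^2m\lambda$ completes the proof. ∎

### A.3 Uncertainty in Most Directions

Let $\bar u_H=\mathbb E[u_H\mid T]$ and $\Sigma_H=\operatorname{Cov}(u_H\mid T)$. Call $H$ *good* for $T$ if
$$\mathbb E[\|\psi_H\|^2\mid T]\le16C_0m\lambda\qquad\text{and}\qquad\mathbb E[\|u_H-s\theta_H\|^2\mid T]\le32psm.$$
The binomial variance gives $\mathbb E\|u_H-s\theta_H\|^2\le2psm$. By Lemma 2 and Markov's inequality, a uniformly chosen group is good with probability at least $7/8$. Hence, in expectation, both $H_t$ and $H'_t$ are good for at least $3R/4$ values of $t$.

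**Lemma 3.** *Let $\kappa$ be small enough, and put $\nu_0=s^2/(576C_0\lambda)$. If $H$ is good, then $\Sigma_H\succeq\nu_0P_H$ for an orthogonal projection $P_H$ of rank at least $2m/3$.*

*Proof.* Condition on $T$. Let $r=\lceil m/3\rceil$, and let $\nu$ be the $r$-th smallest eigenvalue of $\Sigma_H$. Let $\Pi$ project onto eigenvectors for the $r$ smallest eigenvalues. By Lemma 2,
$$sr=-\mathbb E\big[\langle\Pi(s\theta_H-\bar u_H),\psi_H\rangle\mid T\big].$$
Write $s\theta_H-\bar u_H=(u_H-\bar u_H)-(u_H-s\theta_H)$. After projection, the first part has second moment at most $m\nu$. By (2), the second part has second moment at most $32psm\le288\kappa ms^2/\lambda$. The Cauchy–Schwarz inequality gives
$$\frac{sm}3\le\Big(\sqrt{m\nu}+\sqrt{288\kappa ms^2/\lambda}\Big)\cdot4\sqrt{C_0m\lambda}.$$
Choose $\kappa$ so that $\sqrt{288\kappa}\le1/(24\sqrt{C_0})$. Then $\nu\ge\nu_0$, so at least $m-r+1\ge2m/3$ eigenvalues are at least $\nu_0$. ∎

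### A.4 Completing the Proof

The groups have independent inputs, and the inputs of all other users are constant. By the rectangle property, the vectors $u_H$ are mutually independent given $T$.

For independent vectors $u,u'$ with means $\bar u,\bar u'$ and covariances $\Sigma,\Sigma'$,
$$\operatorname{Var}\langle u,u'\rangle=\operatorname{tr}(\Sigma\Sigma')+\bar u^\top\Sigma'\bar u+\bar u'^\top\Sigma\bar u'\ge\operatorname{tr}(\Sigma\Sigma').$$
For projections $P,P'$ of rank at least $2m/3$, the inequality $\operatorname{tr}((\mathrm{Id}-P)(\mathrm{Id}-P'))\ge0$ gives $\operatorname{tr}(PP')\ge m/3$. By (3) and Lemma 3, each pair of good groups therefore adds at least $\nu_0^2m/3$ to $\operatorname{Var}(f_\triangle(G)\mid T)$. Using (2),
$$\mathbb E\operatorname{Var}(f_\triangle(G)\mid T)\ge\frac{R\nu_0^2m}4=\Omega\left(\frac{ns^4}{\lambda^2}\min\left\{\sqrt\lambda,\frac Ns\right\}\right)=\Omega(\Phi(\Lambda)).$$

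This bounds the average loss of every estimator from below. Clip the output to $[0,n^3]$, which increases the loss on no graph. By (4), graphs outside $\mathcal G_d$ then contribute at most $1/n$ to the average. This is negligible because $\Phi(\Lambda)\ge nd^2$. Hence some graph in $\mathcal G_d$ has loss $\Omega(\Phi(\Lambda))$. ∎

## B Proof of Theorem 2

We use two standard forms of Bernstein's inequality [5, 16, 17]. Each conclusion holds with probability at least $1-n^{-10}$.

- **Scalar form.** If $Y_i$ are independent and centered with $\Pr[|Y_i|>t]\le Ce^{-ct/\sigma}$, then $|\sum_iv_iY_i|=O(\sigma\|v\|\log n)$ for any fixed vector $v$.
- **Matrix form.** If $Y_i$ are independent, centered, symmetric $n\times n$ matrices with $\|Y_i\|_{op}\le\varrho$ and $\|\sum_i\mathbb EY_i^2\|_{op}\le v$, then $\|\sum_iY_i\|_{op}=O(\sqrt{v\log n}+\varrho\log n)$.

### B.1 Privacy, Communication, and Time

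Changing one input bit inserts at most one element into $x_i$ and removes at most one. An $\eta$-sketch therefore provides $2\eta$-edge LDP, and the first round uses budget $\frac1{4\sigma}+\frac1{2\sigma}$.

For every broadcast, $\tilde W$ has entries in $[0,d]$. An insertion or a removal thus changes $w_i$ by at most $d(M+1)$, and the second round uses budget $\frac1{4\sigma}$. By composition, the total is $1/\sigma=\sqrt{b/d}$.

Each user uploads $(K+3)b+1$ integers, each of expected length $O(\log n)$. This gives both communication bounds. Step 4 minimizes an efficiently computable convex function over an explicit polytope, which takes polynomial time by the ellipsoid method.

### B.2 Accuracy of the Sketches

From now on $G\in\mathcal G_d$, so $x_i$ is the $i$-th row of $L$. Let $E^{(r)}=\hat L^{(r)}-L$.

**Lemma 4.** *The rows of $E^{(r)}$ are independent and centered. Each row $e$ satisfies*
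$$\mathbb E\langle e,v\rangle^2=O(\sigma^2\|v\|^2)\quad\text{for all }v,\qquad\Pr[|e_j|>t]\le Ce^{-ct/\sigma}\quad\text{for all }j,t.$$
*With probability $1-O(n^{-8})$, we have $\|E^{(r)}\|_{op}=O(\sigma\sqrt n\log^{3/2}n)$.*

*Proof.* For a row $x$ of $L$,
$$e_j=g(j)\sum_{j'\ne j}g(j')x_{j'}\mathbf 1[h(j')=h(j)]+g(j)\zeta_{h(j)}.$$
This is centered. Products of signs for distinct unordered pairs are orthogonal, so
$$\mathbb E\langle e,v\rangle^2=\frac1b\sum_{j<j'}(v_jx_{j'}+v_{j'}x_j)^2+\|v\|^2\operatorname{Var}\zeta\le\Big(\frac{2d}b+O(\sigma^2)\Big)\|v\|^2.$$
Given $h(j)$ and $g(j)$, the sum in $e_j$ has independent centered terms bounded by $1$, with total variance at most $\sigma^2$. Since $\sigma\ge1$, Bernstein's inequality for bounded variables and the geometric tail of $\zeta$ give the tail bound.

Consequently, with probability $1-O(n^{-8})$, all rows satisfy $\|e\|^2\le\varrho:=Cn\sigma^2\log^2n$. Consider the $n$ matrices $ee^\top\mathbf 1[\|e\|^2\le\varrho]$. The sum of their means has norm $O(n\sigma^2)$. Applying the matrix form to their centered versions, with $v=O(\varrho n\sigma^2)$, gives $\|E^{(r)}\|_{op}^2=O(n\sigma^2\log^3n)$. ∎

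**Lemma 5.** *With probability $1-O(n^{-8})$, we have $|\hat B_{ii'}-B_{ii'}|\le\tau$ for all $i\ne i'$.*

*Proof.* Let $V=O(K^2\sigma^2)$ be the noise variance in a common sketch. The error of one inner product has four centered, orthogonal parts: hash collisions, two products of signal and noise, and one product of noises. Their second moments sum to at most
$$2d^2/b+2dV+bV^2=O(\sigma^2dK^4).$$
By Chebyshev's inequality, the error exceeds $\tau$ with probability at most $1/10$. A Chernoff bound for the median and a union bound over pairs finish the proof. ∎

### B.3 Accuracy of the Prediction

**Lemma 6.** $\mathbb E\|W-\tilde W\|_F^2=O(\min\{\tau nd^2,\ \tau^2n^2\})$.

*Proof.* On the event of Lemma 5, we have $0\le\tilde B\le B$ entrywise, and $B_{ii'}-\tilde B_{ii'}\le2\tau$ for $i\ne i'$. The entries of $B$ are at most $d$, and its row sums are at most $d^2$. Each row of $\tilde B$ therefore has Euclidean norm at most $d^{3/2}$.

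The matrix $\tilde B$ is independent of $E^{(1)}$. By the scalar form and Lemma 4, $F(L)=O(\sigma\sqrt d\log^{3/2}n)\le\tau-1$ with probability $1-O(n^{-8})$. Since $L$ is feasible in Step 4, we get $F(X)\le\tau$. Thus $\Gamma=L-X$ satisfies
$$\|\tilde B\Gamma\|_{\max}\le2\tau d,\qquad\|\Gamma\|_{op}\le2\tau\sqrt{n/d}.$$

The entries of $\Gamma$ lie in $[-1,1]$, and its rows and columns have $\ell_1$ norm at most $2d$. Hence $\|\Gamma\|_1\le2nd$, $\|\Gamma\Gamma^\top\|_1\le4nd^2$, and $(\Gamma\Gamma^\top)_{ii}\le2d$. Separating the diagonal of $B-\tilde B$, we obtain
$$\begin{aligned}\|L^\top\Gamma\|_F^2=\langle B,\Gamma\Gamma^\top\rangle&=\langle\tilde B\Gamma,\Gamma\rangle+\langle B-\tilde B,\Gamma\Gamma^\top\rangle\\&\le4\tau nd^2+8\tau nd^2+2nd^2\le14\tau nd^2.\end{aligned}$$
We also have $\|L^\top\Gamma\|_F^2\le\|L\|_F^2\|\Gamma\|_{op}^2\le4\tau^2n^2$.

Now let $Z=L^\top X=W-L^\top\Gamma$. Its entries lie in $[0,d]$ and sum to at most $nd^2$. The columns of $X$ have norm at most $\sqrt d$, and $X$ is independent of $E^{(2)}$. By the scalar form, $\|(\hat L^{(2)})^\top X-Z\|_{\max}\le\tau$ with probability $1-O(n^{-8})$. In that case $0\le Z_{kj}-\tilde W_{kj}\le\min\{Z_{kj},2\tau\}$, so
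$$\|Z-\tilde W\|_F^2\le\min\{2\tau nd^2,\ 4\tau^2n^2\}.$$
The triangle inequality gives the stated bound on these events. Their complement contributes $O(1)$, because $\|W-\tilde W\|_F^2\le n^2d^2$ always holds. ∎

### B.4 Loss

Let $\xi=\sum_i(\hat w_i-w_i)$. Summing Step 6 over the users gives
$$\hat f_\triangle-f_\triangle(G)=\sum_{j<k}E^{(3)}_{kj}(W-\tilde W)_{kj}+\xi.$$
The matrix $E^{(3)}$ is independent of $\tilde W$. By Lemma 4, the first term is centered and has second moment $O(\sigma^2\,\mathbb E\|W-\tilde W\|_F^2)$.

Given the first round, $\xi$ is a sum of independent centered variables. The tail bound of Lemma 4 gives $\mathbb EM^2=O(\sigma^2\log^2n)$, so $\mathbb E\xi^2=O(\sigma^4nd^2\log^2n)$.

The estimate is therefore unbiased. By Lemma 6, its loss is
$$O\Big(\big(\min\{\sigma^3nd^{5/2},\ \sigma^4n^2d\}+\sigma^4nd^2\big)\log^4n\Big).$$
The minimum equals $\Phi(b)$. It dominates the last term because $\sigma\le\sqrt d$ and $d<n$. ∎

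## C Proof of Theorem 3

### C.1 Privacy and Communication

We use the following result [14, Proposition 4.2 and Theorems 4.3 and 4.5, with $\alpha=2$]. Let $P(\cdot\mid x)$ be an $\varepsilon'$-differentially private mechanism for a symmetric neighbor relation, and let $Q$ be a distribution with respect to which every $P(\cdot\mid x)$ is absolutely continuous. With public coins, a user can send a prefix-free message of expected length $O(\mathrm{KL}(P(\cdot\mid x)\,\|\,Q)+1)$ whose decoding has law exactly $P(\cdot\mid x)$. The message and the public coins together are $4\varepsilon'$-differentially private.

Let $\eta=1/(32\sigma)$. Truncation followed by randomized response provides $2\eta$-edge LDP. Let $Q$ be its output law on the zero vector. Since $x_i$ has at most $d$ ones, the divergence is at most $d\eta\tanh(\eta/2)\le b$. The two compressed copies therefore cost $O(b)$ bits and use budget $16\eta=1/(2\sigma)$.

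A reported bit $r$ is debiased as $(r(e^\eta+1)-1)/(e^\eta-1)$, so $\|\hat Y\|_{\max}=O(\sigma)$. Each row of $D$ has at most $2d$ nonzero entries, and $\|\tilde A^2\|_{\max}\le d$. Hence $w_i$ has sensitivity $O(\sigma d)$ for every broadcast. For large $C$, the second round uses budget at most $1/(2\sigma)$ and $O(\log n)$ expected bits.

### C.2 Finding the Public Graph

Let $G\in\mathcal G_d$, so that no truncation occurs. The law of $(\hat A,\hat A')$ is the same for every $o$, so $\hat A$, $\hat A'$ and $o$ are mutually independent. The entries of $\hat A-A$ above the diagonal are independent, centered, and bounded by $O(\sigma)$. The same holds for $\hat A'-A$.

**Lemma 7.** *One can compute from $\hat A$ a graph $\tilde A\in\mathcal G_d$ such that $\Delta=A-\tilde A$ satisfies*
$$\mathbb E\sum_{i,j}\Delta_{ij}^2\,(\Delta\tilde A)_{ij}^2=O(\sigma^2nd^2\log n),\qquad\mathbb E\|\Delta^2\|_F^2=O(\sigma^2nd^2\log^3n).$$

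*Proof.* We define finite families $\mathcal Q$ of test matrices, and write $t_{\mathcal Q}=\ln(2|\mathcal Q|n^{10})$.

The first family consists of all $yx^\top$, where $x\in\{0,1\}^n$ has at most $d$ ones and $y\in\{-d,\dots,d\}^n$ has at most $2d$ nonzero entries. For this family, $t_{\mathcal Q}=O(d\log n)$.

Next let $\beta_0=C\sqrt{d\ln n}$. For each $\beta\in\{\beta_0,2\beta_0,4\beta_0,\dots\}$ with $\beta\le2d$, put $q=\beta_0^2/\beta^2$. Consider all symmetric matrices $S$ with entries in $\{0,\pm1/q\}$ and at most $8qnd$ nonzero entries. For such a matrix with spectral decomposition $S=\sum_l\mu_lv_lv_l^\top$, define
$$Q(S)=\sum_{l:\,|\mu_l|\ge\beta/2}\operatorname{sign}(\mu_l)\,v_lv_l^\top.$$
These matrices form the family for $\beta$. It has $t_{\mathcal Q}=O((1+qnd)\log n)=O(nd^2\log^2n/\beta^2)$.

Let $\tilde A$ be the lexicographically first graph in $\mathcal G_d$ such that
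$$|\langle\hat A-\tilde A,Q\rangle|\le C_1\sigma\|Q\|_F\sqrt{t_{\mathcal Q}}$$
for every family $\mathcal Q$ and every $Q\in\mathcal Q$. If there is none, take the empty graph. For a large constant $C_1$, Hoeffding's inequality and a union bound show that $A$ passes all tests with probability $1-O(n^{-9})$. Both quantities in the lemma are always $O(n^4)$, so it suffices to bound them on this event. There we have
$$|\langle\Delta,Q\rangle|\le2C_1\sigma\|Q\|_F\sqrt{t_{\mathcal Q}}.\tag{5}$$

*First bound.* Fix $j$. Let $x$ be the $j$-th column of $\tilde A$, and set $y_i=\Delta_{ij}^2(\Delta x)_i$. Since $\Delta_{ij}^2\in\{0,1\}$, the matrix $yx^\top$ lies in the first family and $\langle\Delta,yx^\top\rangle=\|y\|^2$. Also $\|yx^\top\|_F\le\sqrt d\,\|y\|$. By (5), $\|y\|^2=O(\sigma^2d^2\log n)$. Summing over $j$ gives the claim.

*Second bound.* Fix $\beta$. Keep each symmetric pair of entries of $\Delta$ independently with probability $q$, and rescale by $1/q$ to obtain $S$. Apply the matrix form of Bernstein's inequality with $\varrho=1/q$ and $v=2d/q$. With probability at least $3/4$,
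$$\|S-\Delta\|_{op}=O\big(\sqrt{d\ln n/q}+\ln n/q\big)\le\beta/4,$$
provided the constant in $\beta_0$ is large. By Markov's inequality, $S$ has at most $8qnd$ nonzero entries with probability at least $3/4$. Fix an $S$ with both properties.

Let $r$ be the rank of $Q(S)$. Then $\|Q(S)\|_F=\sqrt r$ and $\langle\Delta,Q(S)\rangle\ge r\beta/2-r\beta/4$. By (5),
$$r=O(\sigma^2nd^2\log^2n/\beta^4).$$
By Weyl's inequality, $\Delta$ has at most $r$ eigenvalues of absolute value at least $\beta$. Those with absolute value in $[\beta,2\beta)$ therefore contribute $O(\sigma^2nd^2\log^2n)$ to $\operatorname{tr}\Delta^4=\|\Delta^2\|_F^2$.

There are $O(\log n)$ such ranges, because $\|\Delta\|_{op}\le2d$. The eigenvalues of absolute value below $\beta_0$ contribute at most $\beta_0^2\|\Delta\|_F^2=O(nd^2\log n)$. ∎

### C.3 Loss

Condition on $\hat A$, which fixes $\Delta$ and $Y$. We have $D_{ij}=o_{ij}\Delta_{ij}$. Put $s_{ij}=2o_{ij}-1$ for $i\ne j$. Then $s_{ji}=-s_{ij}$, and the signs of distinct unordered pairs are independent and uniform.

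The linear parts of the $w_i$ sum exactly to the second term of (1). Since $4o_{ij}o_{ik}=1+s_{ij}+s_{ik}+s_{ij}s_{ik}$ and $Y$ has zero diagonal,
$$\begin{aligned}\hat f_\triangle-f_\triangle(G)={}&\sum_{i\ne j}s_{ij}\Delta_{ij}(\Delta Y)_{ij}+\sum_i\sum_{\substack{j<k\\ j,k\ne i}}s_{ij}s_{ik}\Delta_{ij}\Delta_{ik}Y_{jk}\\&+\frac43\sum_{j<k}(\hat A'-A)_{jk}(D^\top D)_{jk}+\sum_i(\hat w_i-w_i).\end{aligned}$$
All four terms are centered, so the estimate is unbiased. We bound their second moments in order.

1. The first is at most $2\sum_{i,j}\Delta_{ij}^2(\Delta Y)_{ij}^2$. Since $\Delta Y=\Delta\tilde A+\Delta^2/3$, this is at most $4\sum_{i,j}\Delta_{ij}^2(\Delta\tilde A)_{ij}^2+\|\Delta^2\|_F^2$.
2. In the second term, distinct summands use distinct pairs of signs and are orthogonal. At most $2nd^2$ of them are nonzero, and $\|Y\|_{\max}\le1$. The second moment is at most $2nd^2$.
3. For $j\ne k$, the entry $(D^\top D)_{jk}=\sum_io_{ij}o_{ik}\Delta_{ij}\Delta_{ik}$ is a sum of independent terms. Its mean is $(\Delta^2)_{jk}/4$, and its variance is at most $\sum_i\Delta_{ij}^2\Delta_{ik}^2$. The third term therefore has second moment $O(\sigma^2(\|\Delta^2\|_F^2+nd^2))$.
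4. The Laplace noise and the rounding contribute $O(\sigma^4nd^2)$.

Averaging over $\hat A$ and applying Lemma 7, the loss is $O(\sigma^4nd^2\log^3n)=O(nd^4\log^3n/b^2)$. ∎
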